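\documentclass[a4paper,reqno,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{thm}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Hu}{\mathcal{H}}
\newcommand{\Co}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[On the failure of the frozen-time test for admissibility]{On the failure of the frozen-time test for admissibility for rough diffusions in dimension three and higher}
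\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the equation $\dot u=\sum a_{ij}(t,x)\partial_i\partial_ju$ on the torus $\T^d$, with uniformly elliptic coefficients that are measurable in $x$ and affine in $t$. We ask whether admissibility of an observation operator can be tested on the frozen operators. For $d\le2$ and the state space $L^2$, it can. For $d\ge3$ and a large ellipticity constant, we prove that the test fails for a Baire generic coefficient. Such a coefficient determines its evolution family and its frozen semigroups uniquely. Every observation operator that is bounded on $C(\T^d)$ is $\theta$-admissible on $L^p$ for all frozen semigroups ($d\le p<\infty$, $1\le\theta<2p/d$), but only the zero operator is admissible for the evolution family. The transition probabilities are singular for a dense set of initial times. We also prove an independence theorem for $d\ge3$: along a uniformly elliptic sequence of smooth coefficients $a_0(x)+ta_1(x)$ with $\|a_1\|_\infty\to0$, the evolution families and the frozen semigroups can be made to converge to those of two arbitrarily prescribed smooth diffusion equations.
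\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

In what follows, $\T^d=\R^d/\Z^d$, $\Co=C(\T^d)$, $Y$ is a Banach space, and $\Sy_K$ is the set of real symmetric $d\times d$ matrices with eigenvalues in $[1/K,K]$.

Our subject is the relation between a non-autonomous system and the autonomous systems obtained by freezing time. Let $U(t,s)$, $0\le s\le t\le1$, be the solution operators of $\dot u+A(t)u=0$ in a state space $X$. An observation operator $C$ is \emph{$\theta$-admissible} for $A(\cdot)$ if each $s\in[0,1)$ admits a constant $\gamma$ with
\begin{equation}\label{adm}
\int_s^1\|CU(t,s)f\|_Y^\theta\,dt\le\gamma^\theta\|f\|_X^\theta
\end{equation}
for all regular initial values $f$; see \cite{Sch02,Kh21}. For a semigroup this is the usual notion.

Kharou \cite{Kh21} considered operators $A(t)\in\mathcal L(D,X)$, with $D$ densely embedded in $X$, under the following condition for some $\theta\in(1,\infty)$.
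\begin{itemize}
\item[{\bf(H)}] Each $A(t)$ has maximal regularity, and $\|A(t)f-A(s)f\|\le\omega(|t-s|)\|f\|_D+\eta\|f\|$, where $\omega$ is continuous and $\int_0^1(\omega(t)/t)^\theta dt<\infty$.
\end{itemize}
Building on \cite{ACFP07} (see also \cite{PS01}), he proved that $U$ is then a bounded evolution family on $X$, and that $C\in\mathcal L(D,Y)$ is $\theta$-admissible for $A(\cdot)$ exactly when it is so for every $A(\tau)$, $\tau\in[0,1)$ \cite[Theorems 3.3 and 3.8]{Kh21}. We call this equivalence the frozen-time test.

The model problem in \cite[Example 3.5]{Kh21} and \cite[Section 5.1]{EHK22} is the non-divergence equation
\begin{equation}\label{pde}
\dot u+A(t)u=0,\qquad A(t)u=-\sum_{i,j=1}^da_{ij}(t,\cdot)\,\partial_i\partial_ju,\qquad a(t,x)\in\Sy_K,
\end{equation}
in $X=L^p$. We pose it on $\T^d$. In those papers the coefficients satisfy a quantitative condition in $t$, but only continuity is required in $x$. For $p\ge d$, the frozen semigroups satisfy $L^p$ and $L^p$--$L^\infty$ bounds that do not use even this continuity. It is therefore natural to ask whether regularity in time alone carries these bounds over to the evolution family. Regularity in space alone is known to give Gaussian bounds \cite{DKL22}.

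We show that for $d\ge3$ and large $K$ the answer is negative, even for coefficients
\[
a(t,x)=a_0(x)+t\,a_1(x)\qquad\text{with }\|a_1\|_\infty\text{ arbitrarily small}.
\]
Let $b$ and $c$ be any two smooth coefficients with values in $\Sy_\Lambda$. Theorem \ref{thm:indep} gives smooth coefficients of the above form, with $K=K(d,\Lambda)$, whose evolution families converge strongly to that of $b$ while their frozen semigroups converge strongly to those of $c$, uniformly in the freezing time. For instance, all frozen semigroups can approach the heat semigroup while the evolution family approaches any prescribed smooth diffusion.

Theorem \ref{thm:generic} concerns a single coefficient, and holds for a Baire generic pair of measurable $a_0,a_1$ when $d\ge3$ and $K$ is large. All smooth uniformly elliptic approximations lead to the same evolution family and to the same frozen semigroups. Every $C\in\mathcal L(\Co,Y)$ is $\theta$-admissible on $L^p$ for all frozen semigroups, with a uniform constant, if $d\le p<\infty$ and $1\le\theta<2p/d$. Yet no nonzero $C\in\mathcal L(\Co,Y)$ is admissible for $A(\cdot)$ on any $L^p$ with $p<\infty$. For a dense set of $s$, the kernel of $U(t,s)$ is singular with respect to Lebesgue measure. The restriction on $d$ is sharp: for $d\le2$ and coefficients that are H\"older continuous in $t$ uniformly in $x$, the test is valid on $L^2$ (Proposition \ref{prop:plane}).

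The closest earlier results are of two kinds. Fabes and Kenig \cite{FK81} and Safonov \cite{S81} constructed singular transition probabilities by means of coefficients that oscillate rapidly in time. Lemma \ref{lem:sing} is a variant of their idea; see \cite{DL26} for recent counterexamples with coefficients rough in both variables. Nadirashvili \cite{N97} and Safonov \cite{S99} showed that for $d\ge3$ different approximations of one measurable coefficient can have different limits. The idea of using repeated homogenization to create instability goes back to these works. In our examples uniqueness holds and there is no oscillation in time. The main new step is Proposition \ref{prop:paths}. There an explicit lamination with a repelling fixed point turns a uniformly small, affine dependence on time into an arbitrary one. Propositions \ref{prop:frozen} and \ref{prop:plane} are consequences of standard estimates, and we claim no novelty for them.

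Section \ref{sec:2} collects the estimates and the homogenization tools that we need. Section \ref{sec:3} contains the main results, and Section \ref{sec:4} applies them to a point observation.

\section{Diffusion operators and evolution families}\label{sec:2}

Let $Q=[0,1]\times\T^d$ and $\Sy=\bigcup_K\Sy_K$. We write $|a|$ for the operator norm of a matrix, $a[\xi]=\xi\cdot a\xi$, $a:D^2u=\sum a_{ij}\partial_i\partial_ju$ and $L_a=\partial_t-a:D^2$. A \emph{field} is an element of one of the complete metric spaces
\[
\M_K=C\big([0,1];L^1(\T^d;\Sy_K)\big),\qquad\rho(a,b)=\max_t\|a(t)-b(t)\|_{L^1}.
\]
The field frozen at time $\tau$ is $a^\tau(t,x)=a(\tau,x)$. For $\eps>0$ we put
\[
\Sigma_{K,\eps}=\{a\in\M_K:\ a(t,x)=a_0(x)+ta_1(x),\ \|a_1\|_\infty\le\eps\}.
\]
This set is closed in $\M_K$. Mollification in $x$ shows that its smooth elements are dense in it.

For a smooth field $a$, equation \eqref{pde} is solved by an evolution family $U_a$ of positive contractions on $\Co$, with $U_a(t,s)1=1$. We use three classical facts about smooth coefficients in $\Sy_K$. Their constants depend only on $d$, $K$ and the domains involved.
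\begin{itemize}
\item Aleksandrov's estimate \cite[Theorem 9.1]{GT}: if $v-a:D^2v=f$ in a ball $B$, then $\sup_Bv\le\sup_{\partial B}v^++N\|f\|_{L^d(B)}$.
\item The Krylov--Safonov theorem \cite{KS81}: an interior H\"older norm of a solution of $L_au=0$ in a cylinder is at most $N\sup|u|$. If $u\ge0$, then its supremum over an interior subcylinder is at most $N$ times its infimum over a strictly later one (Harnack's inequality).
\item Krylov's estimate \cite{Kr76}: for smooth $w$ on $[s,1]\times\T^d$,
\begin{equation}\label{krylov}
\|w\|_\infty\le N\big(\|w(s)\|_\infty+\|L_aw\|_{d+1}\big).
\end{equation}
\end{itemize}
The periodic form \eqref{krylov} follows from the estimate on $(s,1)\times B(x_0,R)$ with $R^2=4dK$, applied to $\pm w-\|w\|_\infty R^{-2}(|x-x_0|^2+2dK(t-s))$.

\begin{definition}
A field $a$ is \emph{determinate} if the following holds for every $K'$. Whenever smooth fields $a_n\in\M_{K'}$ converge to $a$ in $L^1(Q)$ and $f\in\Co$, the functions $U_{a_n}(t,s)f$ converge in $\Co$, uniformly in $s\le t$.
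\end{definition}

By interlacing two sequences, we see that the limit $U_a(t,s)f$ does not depend on the approximation. It is again an evolution family of positive contractions on $\Co$. If $a^\tau$ is determinate, then $U_{a^\tau}(t,s)=S_a^\tau(t-s)$ for a semigroup $S_a^\tau$, which we call the \emph{frozen semigroup}. Fix smooth functions $f_1,f_2,\dots$ that are dense in the unit ball of $\Co$. Strong convergence of evolution families, uniform in $s\le t$, is then described by
\[
\sigma(a,b)=\sum_{j\ge1}2^{-j}\sup_{s\le t}\|U_a(t,s)f_j-U_b(t,s)f_j\|_\infty .
\]
For smooth $a,b\in\M_K$ and smooth $f$, estimate \eqref{krylov} gives
\begin{equation}\label{stab}
\|U_a(t,s)f-U_b(t,s)f\|_\infty\le N\|a-b\|_{L^{d+1}(Q)}\|D^2U_b(\cdot,s)f\|_\infty .
\end{equation}
In particular, smooth fields are determinate.

We first record the bounds for the autonomous equation; compare the kernel estimates in \cite{E00}.

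\begin{proposition}\label{prop:frozen}
Let $a:\T^d\to\Sy_K$ be smooth, $A=-a:D^2$, $S(t)=e^{-tA}$ and $d\le p<\infty$. There is $N=N(d,K,p)$ such that
\begin{equation}\label{frozen}
\|S(t)f\|_p+t\|AS(t)f\|_p+t^{d/(2p)}\|S(t)f\|_\infty\le N\|f\|_p\qquad(0<t\le1,\ f\in\Co).
\end{equation}
\end{proposition}

\begin{proof}
We work on $\R^d$ and put $\nu=K^{-1/2}$. Let $g\ge0$ be smooth and supported in the ball $B(k,d)$, $k\in\Z^d$, and let $v=(1+A)^{-1}g$. For a unit vector $e$, the function $e^{-\nu e\cdot x}$ is a supersolution of $1+A$. Comparison on half-spaces gives $v(x)\le\|v\|_\infty e^{-\nu(|x-k|-d)}$. Aleksandrov's estimate on $B(k,d+1)$ then gives $\|v\|_\infty\le e^{-\nu}\|v\|_\infty+N\|g\|_d$. By a partition of unity and H\"older's inequality,
\[
\big((1+A)^{-1}|f|(x)\big)^p\le N\int_{\R^d}e^{-\nu|x-y|}|f(y)|^p\,dy
\]
for bounded continuous $f$.

Let $u=S(\cdot)f$, and let $M$ be the supremum of $|u|$ on $[\frac12,2]\times B(x,1)$. Harnack's inequality gives
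\[
M\le N\inf_{3\le t\le4}S(t)|f|(x)\le N'(1+A)^{-1}|f|(x).
\]
Differences of $u$ in $t$ solve the same equation as $u$. Apply the H\"older estimate, with exponent $\alpha\in(0,1)$, $m$ times on nested cylinders. It follows that the $m$-th differences of $u(\cdot,x)$ with small step $h$ are at most $Nh^{m\alpha}M$ on a fixed interval around $t=1$. If $m\alpha>1$, this implies $|\partial_tu(1,x)|\le NM$, by the embedding $B^{m\alpha}_{\infty,\infty}\subset C^1$. None of the constants changes under parabolic scaling, so
\[
\big(|S(t)f(x)|+t|AS(t)f(x)|\big)^p\le Nt^{-d/2}\int_{\R^d}e^{-\nu|x-y|/\sqrt t}|f(y)|^p\,dy .
\]
For periodic $f$ and $t\le1$ this yields \eqref{frozen}.
\end{proof}

Our constructions pass through fields that need not be determinate. We handle them by a version of graph convergence of operators.

\begin{definition}
The \emph{graph topology} on $\M_K$ is generated by the sets
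\[
O(v,g,\delta)=\{a:\ \|u-v\|_\infty+\|L_au-g\|_{d+1}<\delta\text{ for some }u\in C^\infty(Q)\},
\]
where $v\in C(Q)$, $g\in L^{d+1}(Q)$ and $\delta>0$. The \emph{frozen topology} is generated by the sets $\{a:a^\tau\in O\text{ for all }\tau\in J\}$, where $O$ is graph open and $J\subset[0,1]$ is compact.
\end{definition}

Thus $a_n\to a$ in the graph topology if, for each smooth $u$,
\[
\inf_{\tilde u\in C^\infty(Q)}\big(\|\tilde u-u\|_\infty+\|L_{a_n}\tilde u-L_au\|_{d+1}\big)\to0 .
\]
By compactness, $a_n\to a$ in the frozen topology if $a_n^{\tau_n}\to a^\tau$ in the graph topology whenever $\tau_n\to\tau$. Convergence in $\rho$ implies both. Hence the open sets of both topologies are $\rho$-open.

\begin{lemma}\label{lem:nbhd}
Let $b,c\in\M_K$ be smooth and $\eta>0$. There are a graph open set $O\ni b$ and a frozen open set $O'\ni c$ such that $\sigma(a,b)<\eta$ for all smooth $a\in O$, and $\sigma(a^\tau,c^\tau)<\eta$ for all smooth $a\in O'$ and all $\tau$.
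\end{lemma}

\begin{proof}
Fix $j$ and $s<1$, and extend $U_b(\cdot,s)f_j$ to a function $v\in C^\infty(Q)$. Let $a\in O(v,L_bv,\delta)$ be smooth, with $u$ as in the definition of this set. Applying \eqref{krylov} to $U_a(\cdot,s)f_j-u$, we get
\[
\|U_a(t,s)f_j-U_b(t,s)f_j\|_\infty\le(N+1)\delta\qquad(s\le t\le1).
\]
Moreover, $\|U_a(t,s)f_j-U_a(t,s')f_j\|_\infty\le N(s'-s)\|f_j\|_{C^2}$ for $s\le s'\le t$ and all smooth $a\in\M_K$. So we can take for $O$ a finite intersection of such sets.

Now choose such a set $O_\tau$ for each $c^\tau$, with $\eta/2$ in place of $\eta$. Cover $[0,1]$ by finitely many compact intervals $J_i$ such that $c^\tau\in O_{\tau_i}$ for $\tau\in J_i$. Then $O'=\{a:a^\tau\in O_{\tau_i}\text{ for all }i\text{ and }\tau\in J_i\}$ has the required property.
\end{proof}

For $a,b\in\Sy$, $\xi\in\R^d\setminus\{0\}$ and $\lambda\in(0,1)$, the \emph{laminate} of $a$ and $b$ is
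\begin{equation}\label{lam}
a\oplus_{\xi,\lambda}b=\frac{a+\kappa b}{1+\kappa},\qquad\kappa=\frac{\lambda}{1-\lambda}\,\frac{a[\xi]}{b[\xi]}.
\end{equation}
This operation preserves $\Sy_K$, depends on $\xi$ only through its direction, and satisfies $a\oplus_{\xi,\lambda}a=a$. The matrix $c=a\oplus_{\xi,\lambda}b$ is also characterized by
\begin{equation}\label{lam2}
\frac1{c[\xi]}=\frac{1-\lambda}{a[\xi]}+\frac{\lambda}{b[\xi]},\qquad
\frac c{c[\xi]}=(1-\lambda)\frac{a}{a[\xi]}+\lambda\frac{b}{b[\xi]}.
\end{equation}
We apply the operation to fields pointwise. It is the classical formula for layered media, and the proof of the next lemma is the usual corrector argument (see \cite{BLP78}).

\begin{lemma}\label{lem:lam}
Let $a,b\in\M_K$, $\xi\in\Z^d\setminus\{0\}$ and $\lambda\in(0,1)$. Let $\chi$ be the $1$-periodic indicator function of $[0,\lambda)$, and put $c_n=a+\chi(\phi_n)(b-a)$.
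\begin{itemize}
\item[{\rm(i)}] If $\phi_n=n\xi\cdot x$, then $c_n\to a\oplus_{\xi,\lambda}b$ in both topologies.
\item[{\rm(ii)}] If $\phi_n=n\xi\cdot x+n^3t$, then $c_n\to(1-\lambda)a+\lambda b$ in the graph topology, and $c_n\to a\oplus_{\xi,\lambda}b$ in the frozen topology.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $u\in C^\infty(Q)$ and $\delta>0$. Choose a smooth $1$-periodic $\psi$ with $|\psi''|\le1$ and $\|\psi''-(\chi-\lambda)\|_{L^{d+1}(0,1)}\le\delta$.

In case (i), let $c=a\oplus_{\xi,\lambda}b$, $g_a=(L_au-L_cu)/a[\xi]$, $g_b=(L_bu-L_cu)/b[\xi]$ and $g=g_b-g_a$. By \eqref{lam2}, $(1-\lambda)g_a+\lambda g_b=0$. Therefore
\[
L_{c_n}u-L_cu=c_n[\xi]\,(\chi(\phi_n)-\lambda)\,g .
\]
Choose a smooth $\tilde g$ with $\|\tilde g-g\|_{d+1}\le\delta$, and put $u_n=u+n^{-2}\psi(\phi_n)\tilde g$. Then $u_n\to u$ uniformly, and
\[
L_{c_n}u_n-L_cu=c_n[\xi]\big((\chi(\phi_n)-\lambda)g-\psi''(\phi_n)\tilde g\big)+O(1/n).
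\]
The $L^{d+1}$ norm of this function is at most $K|\xi|^2(\|g\|_\infty+1)\delta+O(1/n)$. This proves graph convergence in (i).

The argument remains valid if arbitrary constants are added to the phases $\phi_n$. Since $D^2u_n$ is bounded uniformly in $n$, it also remains valid if $c_n$ is changed by bounded terms that tend to $0$ in $L^1(Q)$. Applied to $a^\tau$ and $b^\tau$, it shows in both cases that $c_n^{\tau_n}\to(a\oplus_{\xi,\lambda}b)^\tau$ when $\tau_n\to\tau$. This gives the two statements on frozen convergence.

Finally, in case (ii) let $c=(1-\lambda)a+\lambda b$ and $g=L_bu-L_au$. Choose $\tilde g$ as before and put $u_n=u-n^{-3}\psi'(\phi_n)\tilde g$. Then $L_{c_n}u_n-L_cu=(\chi(\phi_n)-\lambda)g-\psi''(\phi_n)\tilde g+O(1/n)$, and we conclude in the same way.
\end{proof}

\section{Main results}\label{sec:3}

A \emph{path} is a continuous map $[0,1]\to\Sy$. We begin by finding out which paths can be built from affine ones.

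\begin{definition}
Let $\Hu_0$ be the set of paths $t\mapsto a_0+ta_1$ with values in $\Sy_K$ and $|a_1|\le\eps$. Let $\Hu_{j+1}$ consist of all $a\oplus_{\xi,\lambda}b$ with $a,b\in\Hu_j$, where $\xi$ and $\lambda$ do not depend on $t$. We denote the union of this increasing sequence of sets by $\Hu(K,\eps)$.
\end{definition}

For an invertible matrix $G$ we have $G(a\oplus_{\xi,\lambda}b)G^T=(GaG^T)\oplus_{G^{-T}\xi,\lambda}(GbG^T)$. Hence
\begin{equation}\label{congr}
G\,\Hu(K,\eps)\,G^T\subset\Hu(MK,M\eps),\qquad M=\max(|G|,|G^{-1}|)^2 .
\end{equation}
In particular, $\Hu(K,\eps)$ is invariant under permutations of the axes. The map $\Pi(a)=(1/a_{11},a/a_{11})$ is a diffeomorphism of $\Sy$ onto an open subset of an affine space. By \eqref{lam2},
\begin{equation}\label{convex}
\Pi(a\oplus_{e_1,\lambda}b)=(1-\lambda)\Pi(a)+\lambda\Pi(b).
\end{equation}
We need two elementary facts. The second is a form of R{\aa}dstr\"om's cancellation law \cite{R52}.

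\begin{lemma}\label{lem:elem}
\begin{itemize}
\item[{\rm(i)}] For $\Lambda\ge1$ and $\eta>0$ there are finitely many unit vectors $\zeta_k$ and continuous functions $\beta_k:\Sy_\Lambda\to(0,\infty)$ with $|b-\eta I-\sum_k\beta_k(b)\zeta_k\otimes\zeta_k|\le2\eta$ for all $b\in\Sy_\Lambda$.
\item[{\rm(ii)}] Let $W$ be a convex set in a real normed space and $r>0$. If every point of the ball $B(y,2r)$ has distance at most $r$ from $W$, then $y\in\overline W$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Take a partition of unity $(\varphi_l)$ on $\Sy_\Lambda$ and points $b_l\in\Sy_\Lambda$ with $|b-b_l|\le\eta/2$ on the support of $\varphi_l$. Diagonalize each $b_l$ in the sum $\sum\varphi_l(b)b_l$, and add a small constant to the resulting coefficients.

(ii) Otherwise a functional $\ell$ of norm one satisfies $\ell(y)>\sup_W\ell$. If $\|h\|<2r$ and $\ell(h)>r$, then $y+h$ has distance greater than $r$ from $W$.
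\end{proof}

The point of the next proposition is that the ellipticity constant depends neither on $\eps$ nor on the path.

\begin{proposition}\label{prop:paths}
Let $d\ge3$ and $\Lambda\ge1$. There is $K_0=K_0(d,\Lambda)\ge\Lambda$ such that, for every $\eps>0$, every path in $\Sy_\Lambda$ is a uniform limit of paths in $\Hu(K_0,\eps)$.
\end{proposition}

\begin{proof}
\begin{enumerate}[wide]
\item \emph{A repelling fixed point.} Let $\mathcal Z$ be the set of $z\in C[0,1]$ for which $\Hu(75,\eps)$ contains a path of diagonal matrices whose first three entries have the ratios $(z:1:1)$. It contains the constants $9$ and $75$. By \eqref{lam2}, lamination of diagonal matrices $c$ in the direction $e_i$ averages the ratios $c_{jj}/c_{ii}$. Taking $i=2$, we see that $\mathcal Z$ is convex.

Let $z,w\in\mathcal Z$. We perform three laminations.
\begin{itemize}
\item Laminate $(z:1:1)$ with $(1:w:1)$ in the direction $e_3$, with $\lambda=\frac12$. The result is $(z+1:w+1:2)$.
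\item Laminate this with its permutation $(z+1:2:w+1)$ in the direction $e_1$, with $\lambda=\frac12$. The result is $(1:y:y)$, where $y=\frac{w+3}{2(z+1)}$.
\item Laminate this with $(75:1:1)$ in the direction $e_1$, with $\lambda=\frac56$. This replaces $y$ by $\frac y6+\frac1{90}$.
\end{itemize}
Consequently
\[
F(z,w):=\Big(\frac{w+3}{12(z+1)}+\frac1{90}\Big)^{-1}\in\mathcal Z .
\]
We have $F(9,9)=9$, $\partial_zF(9,9)=\frac{81}{100}$ and $\partial_wF(9,9)=-\frac{27}{40}$. Thus the rational function $R(z)=F(z,F(9,z))$ maps $\mathcal Z$ into itself, and
\[
R(9)=9,\qquad\mu:=R'(9)=\frac{81}{100}+\Big(\frac{27}{40}\Big)^2=\frac{81}{64}>1 .
\]

\item \emph{Amplification.} Let $0\le\kappa\le\min(1,\eps/9)$. The affine paths
\[
\diag\big(9(1+\kappa t)\pm1,\ 1+\kappa t,\ \dots,\ 1+\kappa t\big)
\]
show that $9\pm(1+\kappa t)^{-1}\in\mathcal Z$. Let $V$ be the real linear span of these functions $(1+\kappa t)^{-1}$. Differentiation at $\kappa=0$ shows that a measure annihilating $V$ annihilates all polynomials. So $V$ is dense in $C[0,1]$. If $h\in V$, then $9+\mu^{-n}h\in\mathcal Z$ for large $n$ by convexity. Hence $R^n(9+\mu^{-n}h)\in\mathcal Z$, where $R^n$ denotes the $n$-th iterate.

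By Koenigs' theorem \cite[Theorem 8.2]{M06}, there is a real analytic function $\Phi$ near $0$ with $\Phi(0)=9$, $\Phi'(0)=1$ and $R(\Phi(y))=\Phi(\mu y)$. For a small absolute constant $r_0>0$, the function $\Phi$ is injective on $[-r_0,r_0]$, and
\[
R^n(9+\mu^{-n}y)=\Phi\big(\mu^n\Phi^{-1}(9+\mu^{-n}y)\big)\to\Phi(y)
\]
uniformly on this interval. So $\Phi\circ h\in\overline{\mathcal Z}$ for $h\in V$ with $\|h\|_\infty\le r_0$. By density, $\overline{\mathcal Z}$ contains $C([0,1];J_0)$, where $J_0=\Phi([-r_0,r_0])$ does not depend on $\eps$.

\item \emph{Larger ranges.} Call a compact interval $J\subset(0,\infty)$ \emph{available} if for each $\eta>0$ there is $K$ with the following property: for all $\eps>0$ and $z\in C([0,1];J)$, some $c\in\Hu(K,\eps)$ satisfies $\|c_{11}/c_{22}-z\|_\infty\le\eta$. By step (2), $J_0$ is available. In this step and the next we use \eqref{congr} finitely many times, with matrices $G$ that depend neither on $\eps$ nor on the path to be approximated. The factors $M$ in front of $\eps$ are then compensated by starting from a smaller $\eps$.

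Let $\zeta,\xi$ be orthonormal. Let $P$ be orthogonal with $Pe_1=\zeta$ and $Pe_2=\xi$, and put $G_\lambda=P\diag(\lambda^{-1/2},1,\dots,1)$. Then $(G_\lambda cG_\lambda^T)[\xi]=c_{22}$, and $\lambda G_\lambda cG_\lambda^T\to c_{11}\zeta\otimes\zeta$ as $\lambda\to0$. By \eqref{lam},
\begin{equation}\label{add}
a\oplus_{\xi,\lambda}(G_\lambda cG_\lambda^T)\longrightarrow a+a[\xi]\,\frac{c_{11}}{c_{22}}\,\zeta\otimes\zeta\qquad(\lambda\to0),
\end{equation}
uniformly for $a,c$ in compact subsets of $\Sy$.

Suppose that $J$ is available. Stretching the first axis shows that $\gamma J$ is available for every $\gamma>0$. Next, let $c\in\Hu(K,\eps)$. Apply \eqref{add} with $\xi=e_1$ and $\zeta=e_3$ to $a=c$ and to a copy of $c$ whose first axis has been stretched by $\sqrt\gamma$. The limit is $c'=c+\gamma(c_{11}^2/c_{22})\,e_3\otimes e_3$, and
\[
\Big|\frac{c'_{33}}{\gamma c'_{22}}-\Big(\frac{c_{11}}{c_{22}}\Big)^2\Big|\le\frac{K^2}\gamma .
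\]
Choose $\gamma$ large and then $\lambda$ small. Exchange the first and third axes, and rescale the first. This shows that $\{z^2:z\in J\}$ is available. Repeated squaring and rescaling of $J_0$ now shows that every compact interval in $(0,\infty)$ is available.

\item \emph{Approximation with a given accuracy.} Let $\eta>0$, and take $\zeta_k,\beta_k$ from Lemma \ref{lem:elem}(i) for $\Sy_{2\Lambda}$. Fix unit vectors $\xi_k\perp\zeta_k$. Let $b$ be a path in $\Sy_{2\Lambda}$. Start from the path $\eta I$ and treat the indices $k$ in turn. If $a$ is the current path, then $z=\beta_k(b)/a[\xi_k]$ takes its values in a compact interval that depends only on constants already chosen. By step (3) and \eqref{add}, we can add $\beta_k(b)\zeta_k\otimes\zeta_k$ to $a$, up to any prescribed error. We conclude that there is $K=K(d,\Lambda,\eta)$ such that, for every $\eps>0$, each path in $\Sy_{2\Lambda}$ is within $3\eta$ of an element of $\Hu(K,\eps)$.

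\item \emph{Removal of the error.} Choose $r>0$ such that the $2r$-neighborhood of $\Pi(\Sy_\Lambda)$ lies in $\Pi(\Sy_{2\Lambda})$. Choose $\eta$ such that $|\Pi(a)-\Pi(b)|\le r$ whenever $b\in\Sy_{2\Lambda}$ and $|a-b|\le3\eta$. Put $K_0=\max(\Lambda,K(d,\Lambda,\eta))$. The set $W=\{\Pi\circ a:a\in\Hu(K_0,\eps)\}$ is convex by \eqref{convex}. If $b$ is a path in $\Sy_\Lambda$, then step (4) and Lemma \ref{lem:elem}(ii), for the supremum norm, give $\Pi\circ b\in\overline W$. This proves the claim. \qedhere
\end{enumerate}
\end{proof}

\begin{corollary}\label{cor:dense}
Let $d\ge3$, $K\ge K_0(d,\Lambda)$, $\eps>0$, $a\in\Sigma_{K,\eps}$ and $b\in\M_\Lambda$, and let $E\subset\T^d$ be measurable. Let $O\subset\M_K$ be the intersection of a graph open set and a frozen open set. If $\one_Eb+\one_{E^c}a\in O$, then $O$ contains an element of $\Sigma_{K,\eps}$ that equals $a$ for $x\notin E$.
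\end{corollary}

\begin{proof}
Let $\mathcal F_j$ be the set of fields that equal $a$ outside $E$ and equal a path from $\Hu_j$ on each piece of some finite measurable partition of $E$. The averages of $b(t,\cdot)$ over the cubes of a fine grid approximate $b$ in $\rho$. So, by Proposition \ref{prop:paths}, $O$ meets some $\mathcal F_j$. Since $\mathcal F_0\subset\Sigma_{K,\eps}$, it suffices to show that $O$ meets $\mathcal F_j$ if it meets $\mathcal F_{j+1}$.

Take a field in $O\cap\mathcal F_{j+1}$ and a piece $P$ of its partition. On $P$ the field equals $c'\oplus_{\xi,\lambda}c''$ with $c',c''\in\Hu_j$. After a uniformly small change we may assume that $\xi\in\Z^d$. Extend $c'$ and $c''$ outside $P$ by the given field. Their laminate is then the given field everywhere. By Lemma \ref{lem:lam}(i), $O$ contains a field that is unchanged outside $P$, equals $c'$ on one part of $P$, and equals $c''$ on the rest. Treating the finitely many original pieces one after another, we reach $\mathcal F_j$.
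\end{proof}

We can now show that the evolution family and the frozen semigroups may be prescribed independently.

\begin{thm}\label{thm:indep}
Let $d\ge3$ and $\Lambda\ge1$. There is $K=K(d,\Lambda)$ with the following property. For all smooth fields $b,c\in\M_\Lambda$ and every $\eps>0$, there is a smooth field $a(t,x)=a_0(x)+ta_1(x)$ with values in $\Sy_K$ such that
\[
\|a_1\|_\infty\le\eps,\qquad\sigma(a,b)<\eps,\qquad\sigma(a^\tau,c^\tau)<\eps\quad\text{for all }\tau\in[0,1].
\]
\end{thm}

\begin{proof}
\begin{enumerate}[wide]
\item For pairs of fields, define
\[
(b',c')\boxplus_{\xi,\lambda}(b'',c'')=\big((1-\lambda)b'+\lambda b'',\ c'\oplus_{\xi,\lambda}c''\big).
\]
Given $K_1$, let $\mathcal K_0$ consist of the pairs $(g,g)$ with $g:Q\to\Sy_{K_1}$ continuous. Let $\mathcal K_{j+1}$ consist of all results of one operation $\boxplus_{\xi,\lambda}$ on two elements of $\mathcal K_j$, and let $\mathcal K=\bigcup_j\mathcal K_j$. We claim that for some $K_1=K_1(d,\Lambda)\ge\Lambda$, every pair of continuous fields with values in $\Sy_\Lambda$ lies in the uniform closure of $\mathcal K$.

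Let $b',c',b''$ be continuous fields, let $\beta$ be a positive continuous function, and let $\zeta,\xi$ be orthonormal. By \eqref{lam}, as $\lambda\to0$,
\[
(b',c')\boxplus_{\xi,\lambda}(g,g)\longrightarrow
\begin{cases}
(b'+b'',\,c')&\text{if }g=\lambda^{-1}b'',\\
(b',\,c'+\beta\,\zeta\otimes\zeta)&\text{if }g=\lambda^{1/2}c'[\xi]\,I+\lambda^{-1/2}\beta\,\zeta\otimes\zeta .
\end{cases}
\]
Indeed, $\kappa=O(\lambda^2)$ in the first case, and $\kappa=\lambda^{1/2}/(1-\lambda)$ in the second. The convergence is uniform when the values of the data stay in compact sets.

Start from $(\eta I,\eta I)$. Use the first limit once, and the second limit once for each term in Lemma \ref{lem:elem}(i). It follows that every pair of continuous fields with values in $\Sy_{2\Lambda}$ is within $3\eta$ of an element of $\mathcal K$, where $K_1$ depends only on $d,\Lambda,\eta$. By \eqref{convex}, the set $\{(b',\Pi\circ c'):(b',c')\in\mathcal K\}$ is convex. For a small $\eta=\eta(d,\Lambda)$, Lemma \ref{lem:elem}(ii) gives the claim, as in step (5) of the proof of Proposition \ref{prop:paths}.

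\item Put $K=K_0(d,K_1)$. Take $O\ni b$ and $O'\ni c$ in $\M_K$ from Lemma \ref{lem:nbhd}, with $\eta=\eps$. By step (1), $O\times O'$ meets some $\mathcal K_j$.

Call $P\subset Q$ regular if $t\mapsto\one_P(t,\cdot)$ is continuous into $L^1(\T^d)$. The regular sets form an algebra that contains the moving layers of Lemma \ref{lem:lam}(ii). Let $\mathcal P_j$ be the set of pairs that coincide with an element of $\mathcal K_j$ on each piece of some finite partition of $Q$ into regular sets.

Suppose that a pair in $(O\times O')\cap\mathcal P_{j+1}$ equals $(b',c')\boxplus_{\xi,\lambda}(b'',c'')$ on a piece $P$. As before, we may assume that $\xi\in\Z^d$, and outside $P$ we redefine both $(b',c')$ and $(b'',c'')$ to be the given pair. Apply Lemma \ref{lem:lam}(ii) to $b',b''$ and to $c',c''$, with the same phase $\phi_n$. For large $n$, the first resulting field lies in $O$ and the second lies in $O'$. Treating all the pieces in turn, we find that $O\times O'$ meets $\mathcal P_j$. By induction it meets $\mathcal P_0$. The two components of a pair in $\mathcal P_0$ are equal, so $O\cap O'$ contains a field in $\M_{K_1}$.

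\item By Corollary \ref{cor:dense} with $E=\T^d$, the set $O\cap O'$ meets $\Sigma_{K,\eps}$. Being $\rho$-open, it contains a smooth element of $\Sigma_{K,\eps}$. This field has the required properties. \qedhere
\end{enumerate}
\end{proof}

We turn to admissibility. For a determinate field $a$, $s\in[0,1)$ and $f\in\Co$ with $0\le f\le1$, put
\[
\Omega_s(a,f)=\int_{\T^d}f\,dx+\int_{\T^d}U_a(1,s)(1-f)\,dx,\qquad\Omega_s(a)=\inf_f\Omega_s(a,f).
\]
Thus $\Omega_s(a)$ is small when an initial value with small integral produces almost the same final state as the constant $1$.

\begin{lemma}\label{lem:sing}
Let $a$ be a smooth field, $s\in[0,1)$ and $\eta>0$. There is a smooth field $b$ with $\|b-a\|_\infty\le\eta$ and $\Omega_s(b)<\eta$.
\end{lemma}

\begin{proof}
We may assume that $a\in\M_K$ and $\eta<1/(2K)$. Let $\mathcal B$ be the set of smooth fields $b$ with $\|b-a\|_\infty\le\eta$. For $b\in\mathcal B$, let $m_b\ge0$ be the smooth solution of the adjoint problem
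\[
\partial_tm+\sum\partial_i\partial_j(b_{ij}m)=0,\qquad m(1)=1 .
\]
Then $\int U_b(1,s)f=\int fm_b(s)$. The choice $f=m_b(s)/(1+m_b(s))$ gives $\Omega_s(b)\le\int\sqrt{m_b(s)}$. It therefore suffices to show that $\iota:=\inf_{b\in\mathcal B}\int\sqrt{m_b(s)}$ is zero.

Fix a smooth $\psi:\R\to[0,1]$ with $\psi=1$ on $(-\infty,0]$ and $\psi=0$ on $[1,\infty)$. Write $y=n^2(t-s)$ and $\varphi_n=\gamma\cos(2\pi nx_1)$, and put
\[
\beta_n=\frac{a_{11}+\psi'(y)\varphi_n/(4\pi^2)}{1+\psi(y)\varphi_n}-a_{11}.
\]
Choose $\gamma\in(0,\frac12)$, depending only on $K$, $\eta$ and $\psi$, such that $|\beta_n|\le\eta$. Given $b\in\mathcal B$, let $m=m_b$ and, for large $n$,
\[
b_n=b+\psi(y-1)(a-b)+\beta_n\,e_1\otimes e_1,\qquad m_n=m\,(1+\psi(y)\varphi_n).
\]
For $y\le1$ we have $b_n=a+\beta_ne_1\otimes e_1$. For $y\ge1$, $b_n$ is a convex combination of $a$ and $b$. Hence $b_n\in\mathcal B$.

Consider the error $r_n=\partial_tm_n+\sum\partial_i\partial_j((b_n)_{ij}m_n)$. It vanishes for $y\ge2$ and is $O(1)$ for $1\le y\le2$. For $0\le y\le1$,
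\[
\partial_tm_n=n^2\psi'(y)\varphi_nm+O(1),\qquad\partial_1^2\big((b_n)_{11}m_n\big)=-n^2\psi'(y)\varphi_nm+O(n).
\]
The remaining terms contain at most one derivative in $x_1$, so they are $O(n)$. Thus $\|r_n\|_{L^1((s,1)\times\T^d)}=O(1/n)$. Testing against $U_{b_n}(\cdot,s)f$ with $|f|\le1$, we obtain
\[
\|m_{b_n}(s)-m(s)(1+\varphi_n)\|_1=O(1/n).
\]
Since $|\sqrt u-\sqrt v|\le\sqrt{|u-v|}$, it follows that
\[
\int\sqrt{m_{b_n}(s)}\longrightarrow q\int\sqrt{m_b(s)},\qquad q=\int_0^1\sqrt{1+\gamma\cos2\pi x}\,dx<1 .
\]
The number $q$ does not depend on $b$. Hence $\iota\le q\iota$, and $\iota=0$.
\end{proof}

\begin{thm}\label{thm:generic}
Let $d\ge3$, $K\ge K_0(d,2)$ and $\eps>0$. Every $a$ in a dense $G_\delta$ subset of $(\Sigma_{K,\eps},\rho)$ has the following properties.
\begin{itemize}
\item[{\rm(i)}] The field $a$ and all frozen fields $a^\tau$, $\tau\in[0,1]$, are determinate.
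\item[{\rm(ii)}] Let $d\le p<\infty$. Each $S_a^\tau$ extends to an analytic $C_0$-semigroup on $L^p$, generated by the closure of $a(\tau):D^2$ on $W^{2,p}$. If $1\le\theta<2p/d$, then every $C\in\mathcal L(\Co,Y)$ is $\theta$-admissible for $S^\tau_a$ on $L^p$, with a constant independent of $\tau$.
\item[{\rm(iii)}] There is a dense $G_\delta$ set $\Theta\subset[0,1)$ with $0\in\Theta$ such that, for $s\in\Theta$, $t\in(s,1]$ and $x\in\T^d$, the probability measure $f\mapsto U_a(t,s)f(x)$ is singular with respect to Lebesgue measure. For these $s$ and $t$, the operator $U_a(t,s)$ is not closable in any $L^p$, $1\le p<\infty$.
\item[{\rm(iv)}] If $C\in\mathcal L(\Co,Y)$ satisfies \eqref{adm} with $X=L^p$ and all smooth $f$, for some $s\in\Theta$ and some $p,\theta\in[1,\infty)$, then $C=0$.
\end{itemize}
\end{thm}

\begin{proof}
\begin{enumerate}[wide]
\item For $s\in[0,1)$ and $k\in\mathbb N$, let $\mathcal D_{s,k}$ be the set of smooth $b\in\Sigma_{K,\eps}$ with $\Omega_s(b)<1/k$. We show that it is dense in $\Sigma_{K,\eps}$.

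Let $a\in\Sigma_{K,\eps}$ be smooth and $\lambda\in(0,1)$. By \eqref{convex}, every smooth field that is uniformly close enough to $a\oplus_{e_1,\lambda}I$ has the form $a\oplus_{e_1,\lambda}c$ with a smooth $c\in\M_2$. By Lemma \ref{lem:sing}, we can choose $c$ such that $\Omega_s(a\oplus_{e_1,\lambda}c)<1/k$. By Lemma \ref{lem:nbhd}, this laminate lies in a graph open set $O\subset\M_K$ whose smooth elements all satisfy $\Omega_s<1/k$. By Lemma \ref{lem:lam}(i), $O$ contains $\one_Ec+\one_{E^c}a$ for some set $E$ of measure $\lambda$. Corollary \ref{cor:dense} now gives $a'\in O\cap\Sigma_{K,\eps}$ with $a'=a$ outside $E$. Thus $\rho(a,a')\le K\lambda$, and sufficiently fine mollifications of $a'$ belong to $\mathcal D_{s,k}$. Since $\lambda$ is arbitrary, density follows.

\item Let $s$ be rational, $k\ge K$ and $b\in\mathcal D_{s,k}$. Choose $f$ with $\Omega_s(b,f)<1/k$. Let $v_{j,\tau}$ be the smooth solution of $v-b(\tau):D^2v=f_j$. There is $r=r(s,k,b)>0$ such that, for all smooth $g\in\M_k$, all $a\in\Sigma_{K,\eps}$ and all $\tau$,
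\begin{align}
\|g-b\|_{L^1(Q)}<r&\ \Longrightarrow\ \sigma(g,b)<1/k\ \text{ and }\ \Omega_s(g,f)<1/k,\label{b1}\\
\|g-b^\tau\|_{L^1(Q)}<r&\ \Longrightarrow\ \sigma(g,b^\tau)<1/k,\label{b2}\\
\rho(a,b)<r&\ \Longrightarrow\ \|v_{j,\tau}-a(\tau):D^2v_{j,\tau}-f_j\|_{L^k}<1/k\quad(j\le k).\label{b3}
\end{align}
This follows from \eqref{stab} and the smoothness of $b$: for each $j$, the second derivatives of the solutions involved are bounded uniformly in $\tau$ and in the initial time. By step (1) and Baire's theorem,
\[
\mathcal R=\bigcap_{s\in\mathbb Q\cap[0,1)}\ \bigcap_{k\ge K}\ \bigcup_{b\in\mathcal D_{s,k}}\{a\in\Sigma_{K,\eps}:\rho(a,b)<r(s,k,b)\}
\]
is a dense $G_\delta$ set. Fix $a\in\mathcal R$.

\item Let smooth fields $a_n\in\M_{K'}$ converge to $a$ in $L^1(Q)$. For each rational $s$ and each $k\ge\max(K,K')$ there is $b\in\mathcal D_{s,k}$ such that \eqref{b1} applies to $g=a_n$ for all large $n$. Hence $(a_n)$ is a Cauchy sequence for $\sigma$, and $a$ is determinate. In the limit we get $\Omega_s(a)\le1/k$, so $\Omega_s(a)=0$ for all rational $s$. In the same way, \eqref{b2} shows that each $a^\tau$ is determinate. This proves (i).

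\item Fix $\tau$. Let $a_n$ now be mollifications of $a(\tau)$, with semigroups $S_n$. They converge strongly to $S_a^\tau$ on $\Co$ and satisfy \eqref{frozen} uniformly in $n$. So $S_a^\tau$ extends to a $C_0$-semigroup on $L^p$, and $S_n\to S^\tau_a$ strongly on $L^p$. The semigroups $S_n$ are holomorphic in a common sector with common bounds, so $S^\tau_a$ is analytic by Vitali's theorem. Moreover,
\[
\|S_a^\tau(t)\|_{\mathcal L(L^p,\Co)}\le N\min(t,1)^{-d/(2p)}\qquad(t>0).
\]
It follows that the semigroup is bounded on $L^p$, that the domain of its generator embeds into $\Co$, and that the admissibility statement holds.

For $v\in W^{2,p}$ we pass to the limit in $S_n(t)v-v=\int_0^tS_n(t')(a_n:D^2v)\,dt'$. This shows that the generator extends $a(\tau):D^2$. By \eqref{b3}, the space $(1-a(\tau):D^2)W^{2,p}$ is dense in $L^p$. Hence $W^{2,p}$ is a core, and (ii) is proved.

\item The function $s\mapsto\Omega_s(a)$ is an infimum of continuous functions. So $\Theta=\{s:\Omega_s(a)=0\}$ is a $G_\delta$ set, and it contains all rationals in $[0,1)$. Let $s\in\Theta$, and choose $h_n\in\Co$ with $0\le h_n\le1$ and $\Omega_s(a,h_n)\to0$. For $s<t<1$, Harnack's inequality gives $N=N(d,K,s,t)$ such that
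\[
\|U_a(t,s)f\|_\infty\le N\int_{\T^d}U_a(1,s)f\,dx\qquad(0\le f\in\Co).
\]
This holds first for smooth fields, and then for $a$ by approximation. By contractivity it also holds for $t=1$. Consequently $\int h_n\to0$, whereas $U_a(t,s)(1-h_n)\to0$ uniformly for each $t>s$. This proves the singularity of the measures in (iii).

For any $g\in\Co$, positivity now gives
\begin{equation}\label{null}
gh_n\to0\ \text{ in }L^p\quad(p<\infty),\qquad U_a(t,s)(gh_n)\to U_a(t,s)g\ \text{ in }\Co\quad(t>s).
\end{equation}
The choice $g=1$ completes the proof of (iii).

Under the assumption of (iv), estimate \eqref{adm} extends to all $f\in\Co$ by uniform approximation. Apply it to $f=gh_n$. By \eqref{null} and Fatou's lemma, $CU_a(t,s)g=0$ for almost every $t\in(s,1)$. Letting $t\downarrow s$, we get $Cg=0$. \qedhere
\end{enumerate}
\end{proof}

We finish by showing that the assumption $d\ge3$ is needed. For planar coefficients that are measurable in time and whose trace is uniformly continuous in space, see \cite{DK10}.

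\begin{proposition}\label{prop:plane}
Let $d\le2$, $X=L^2(\T^d)$ and $D=H^2(\T^d)$. Let $a\in\M_K$ satisfy $\|a(t)-a(s)\|_\infty\le L|t-s|^\alpha$ with $0<\alpha\le1$, and let $\theta\in(1,\infty)$ satisfy $\theta(1-\alpha)<1$. Then \eqref{pde} is solved by a bounded evolution family $U$ on $X$, and $C\in\mathcal L(D,Y)$ is $\theta$-admissible for $A(\cdot)$ if and only if it is $\theta$-admissible for every $A(\tau)$, $\tau\in[0,1)$. Moreover, there is $N=N(K)$ such that for $a\in\Sigma_{K,\eps}$,
\begin{equation}\label{plane}
\|U(t,s)-e^{-(t-s)A(s)}\|_{\mathcal L(X)}\le N\eps\qquad\text{whenever }0\le N\eps(t-s)\le1 .
\end{equation}
\end{proposition}

\begin{proof}
Let $d=2$ and $b\in\Sy_K$. Diagonalizing a real symmetric matrix $H$, we find
\[
K^{-2}\operatorname{tr}(H^2)+2\det H\le K^2(b:H)^2 .
\]
Since $\int\det D^2v=0$, this gives Bernstein's estimate $\|D^2v\|_2\le K^2\|b:D^2v\|_2$ for all measurable $b:\T^2\to\Sy_K$. For $d=1$ the estimate is obvious.

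Let $b$ be smooth. By \eqref{frozen} with $p=2$ and the standard characterization of analytic semigroups \cite[Theorem 2.5.2]{P83}, we obtain
\[
|z|\,\|v\|_X+\|v\|_D\le N\|zv-b:D^2v\|_X\qquad(v\in D,\ \operatorname{Re}z\ge N),
\]
with $N=N(K)$. This estimate passes to measurable $b$ by mollification. The method of continuity, starting from the Laplacian, gives surjectivity. So each $-A(\tau)$, with domain $D$, generates an analytic semigroup on a Hilbert space. By de Simon's theorem \cite{dS64} it has maximal regularity, with a constant depending only on $K$. Thus {\bf(H)} holds, and the first assertions follow from the results of \cite{Kh21} quoted in Section \ref{sec:1}.

Now let $a\in\Sigma_{K,\eps}$, $f\in D$ and $w(t)=U(t,s)f-e^{-(t-s)A(s)}f$. Then $w(s)=0$ and
\[
\|\dot w(t)+A(s)w(t)\|_X=\|(A(s)-A(t))U(t,s)f\|_X\le N\eps(t-s)\|w(t)\|_D+N\eps\|f\|_X .
\]
If $\eps(t-s)$ is small, the first term is absorbed by the maximal $L^2$-regularity of $A(s)$. This gives \eqref{plane}.
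\end{proof}

\begin{remark}
Estimate \eqref{plane} excludes the conclusion of Theorem \ref{thm:indep} for $d\le2$. After subdivision of $[0,1]$, it also bounds $U_a$ on $L^2$ uniformly over all smooth $a\in\Sigma_{K,\eps}$, and hence over all determinate ones. This excludes Theorem \ref{thm:generic}{\rm(iii)}. For $d\ge3$ there is no conflict with \cite{Kh21}: in Theorem \ref{thm:generic} the map $t\mapsto A(t)\in\mathcal L(W^{2,p},L^p)$ is affine, but $W^{2,p}$ is only a common core of the generators, whereas {\bf(H)} requires a common domain.
\end{remark}

\section{Example}\label{sec:4}

Let $d=3$, $3<p<\infty$ and $X=L^p(\T^3)$, and consider the point observation $Cu=u(0)$. Fix $\eps>0$, and let $a\in\Sigma_{K,\eps}$ be a field given by Theorem \ref{thm:generic}. Since $2<2p/3$,
\[
\sup_{\tau\in[0,1]}\int_0^1|CS_a^\tau(t)f|^2\,dt\le\gamma^2\|f\|_p^2\qquad(f\in\Co).
\]
On the other hand, \eqref{null} provides initial values $h_n$ with
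\[
\|h_n\|_p\to0,\qquad\int_0^1|CU_a(t,0)h_n|^2\,dt\to1 .
\]
The effect is also visible for smooth coefficients. The mollifications $a_n$ of $a$ satisfy {\bf(H)} with $D=W^{2,p}$, so $C$ is $2$-admissible for each of their evolution families. Their ellipticity constants, their time derivatives and their frozen admissibility constants are bounded uniformly in $n$. Nevertheless, the best constants in \eqref{adm} for $s=0$ tend to infinity, because a bounded subsequence would contradict Theorem \ref{thm:generic}(iv).

Finally, let $\beta:[0,1]\to[\frac12,2]$ be any smooth function, and let $f(x)=\cos2\pi x_1$. We apply Theorem \ref{thm:indep} with $b=\beta(t)I$ and $c=I$. For an absolute constant $K$ and every $\eps>0$, it gives a smooth $a\in\Sigma_{K,\eps}$ such that
\[
\big|CS_a^\tau(t)f-e^{-4\pi^2t}\big|<\eps,\qquad\Big|CU_a(t,0)f-\exp\Big(-4\pi^2\int_0^t\beta(r)\,dr\Big)\Big|<\eps
\]
for all $t,\tau\in[0,1]$. Every frozen system thus produces nearly the output of the heat equation, while the true output follows the prescribed diffusivity $\beta$.

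\begin{thebibliography}{99}

\bibitem{ACFP07} W. Arendt, R. Chill, S. Fornaro and C. Poupaud, \emph{$L^p$-maximal regularity for non-autonomous evolution equations}, J. Differential Equations 237 (2007), 1--26.

\bibitem{BLP78} A. Bensoussan, J.-L. Lions and G. Papanicolaou, \emph{Asymptotic Analysis for Periodic Structures}, North-Holland, 1978.

\bibitem{dS64} L. de Simon, \emph{Un'applicazione della teoria degli integrali singolari allo studio delle equazioni differenziali lineari astratte del primo ordine}, Rend. Sem. Mat. Univ. Padova 34 (1964), 205--223.

\bibitem{DKL22} H. Dong, S. Kim and S. Lee, \emph{Estimates for fundamental solutions of parabolic equations in non-divergence form}, J. Differential Equations 340 (2022), 557--591.

\bibitem{DK10} H. Dong and N. V. Krylov, \emph{Second-order elliptic and parabolic equations with $B(\mathbb R^2,VMO)$ coefficients}, Trans. Amer. Math. Soc. 362 (2010), 6477--6494.

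\bibitem{DL26} H. Dong and Z. Li, \emph{On one-space dimensional parabolic equations with measurable coefficients: Sobolev estimates and the Alexandrov maximum principle}, arXiv:2609.25568.

\bibitem{EHK22} O. El Mennaoui, S. Hadd and Y. Kharou, \emph{On the admissibility of observation operators in the context of maximal regularity}, arXiv:2204.09844.

\bibitem{E00} L. Escauriaza, \emph{Bounds for the fundamental solution of elliptic and parabolic equations in nondivergence form}, Comm. Partial Differential Equations 25 (2000), 821--845.

\bibitem{FK81} E. B. Fabes and C. E. Kenig, \emph{Examples of singular parabolic measures and singular transition probability densities}, Duke Math. J. 48 (1981), 845--856.

\bibitem{GT} D. Gilbarg and N. S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, 1983.

\bibitem{Kh21} Y. Kharou, \emph{On the admissibility of observation operators for evolution families}, arXiv preprint, September 2021.

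\bibitem{Kr76} N. V. Krylov, \emph{Sequences of convex functions and estimates of the maximum of the solution of a parabolic equation}, Siberian Math. J. 17 (1976), 226--236.

\bibitem{KS81} N. V. Krylov and M. V. Safonov, \emph{A certain property of solutions of parabolic equations with measurable coefficients}, Math. USSR Izv. 16 (1981), 151--164.

\bibitem{M06} J. Milnor, \emph{Dynamics in One Complex Variable}, 3rd ed., Princeton University Press, 2006.

\bibitem{N97} N. Nadirashvili, \emph{Nonuniqueness in the martingale problem and the Dirichlet problem for uniformly elliptic operators}, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) 24 (1997), 537--550.

\bibitem{P83} A. Pazy, \emph{Semigroups of Linear Operators and Applications to Partial Differential Equations}, Springer, 1983.

\bibitem{PS01} J. Pr\"uss and R. Schnaubelt, \emph{Solvability and maximal regularity of parabolic evolution equations with coefficients continuous in time}, J. Math. Anal. Appl. 256 (2001), 405--430.

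\bibitem{R52} H. R{\aa}dstr\"om, \emph{An embedding theorem for spaces of convex sets}, Proc. Amer. Math. Soc. 3 (1952), 165--169.

\bibitem{S81} M. V. Safonov, \emph{An example of diffusion process with singular distribution at some given time}, Abstracts of the Third Vilnius Conference on Probability Theory and Mathematical Statistics, 1981.

\bibitem{S99} M. V. Safonov, \emph{Nonuniqueness for second-order elliptic equations with measurable coefficients}, SIAM J. Math. Anal. 30 (1999), 879--895.

\bibitem{Sch02} R. Schnaubelt, \emph{Feedbacks for nonautonomous regular linear systems}, SIAM J. Control Optim. 41 (2002), 1141--1165.

\end{thebibliography}

\end{document}
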